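# A Short Correctness Proof for Abstract Answer Set Solvers with Backjumping and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lierler (2010) represented answer set solvers with backjumping and learning by a transition graph and proved that the graph is correct. We give a short proof of that theorem directly from the definition of an answer set. It needs no resolution, loop formulas or auxiliary graph, and it examines the propagation rules only on complete assignments. The setting is the original one of finite non-disjunctive programs, with one necessary convention made explicit: the constraints of a program have non-empty bodies.

## 1 Introduction

Nieuwenhuis et al. (2006) presented SAT solvers as graphs whose nodes are states of a search and whose edges are its permitted steps. Lierler (2010) carried this idea over to answer set programming. Her graph $\mathrm{SML}_\Pi$ describes solvers such as SMODELS$_{cc}$ and SUP running on a program $\Pi$. Its correctness theorem, Proposition 8 of that paper, says that the search terminates apart from learning steps and that its verdict is right.

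The original proof passes to a second graph, in which literals carry clauses as reasons. It obtains the reasons from a theorem on loop formulas and runs a resolution procedure on them to show that a backjump is always available. It also relies on a known characterization of answer sets by unfounded sets.

Our proof rests on two observations. First, the propagation rules are monotone, and the complete assignments closed under them are exactly those that represent answer sets. This one equivalence gives both their soundness and their completeness. Second, the side conditions for deciding and for backjumping already form an invariant, because each refers only to the literals in front of the one being written. For termination we read a state as a ternary numeral. No outside result is used. The ingredients have precedents, and our contribution is the short argument assembled from them.

Section 2 recalls the definitions, and Section 3 contains the whole proof. Sections 4 and 5 obtain the corresponding theorems for the extended graph and for the generate and test graph. Section 6 credits earlier work and compares the proofs.

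## 2 Review: Logic Programs and the Graph $\mathrm{SML}_\Pi$

### 2.1 Logic Programs

A *program* $\Pi$ is a finite set of rules $a\leftarrow B$. The head $a$ is an atom or $\bot$, and the body $B$ is a finite set of literals, where *not* $b$ is read as $\neg b$. A rule with head $\bot$ is a *constraint*. The constraints of $\Pi$ are assumed to have non-empty bodies.[^1] We fix $\Pi$ and let $\sigma$ be the set of its atoms.

For a set $M$ of literals, $M^+$ is the set of atoms in $M$, and $\overline M$ is the set of complements of its members. Inside a formula, $\overline M$ stands for their disjunction. A rule $a\leftarrow B$ is identified with the clause $a\vee\overline B$. An *assignment* is a consistent and complete set of literals over $\sigma$.

For a set $Y$ of atoms, the *reduct* $\Pi^Y$ contains $a\leftarrow B^+$ for each rule $a\leftarrow B$ of $\Pi$ whose body has no literal $\neg b$ with $b\in Y$. The set $Y$ is an *answer set* if it is minimal among the sets of atoms satisfying $\Pi^Y$ (Gelfond and Lifschitz 1988). Minimality implies $Y\subseteq\sigma$. We call an assignment $X$ a *solution* if $X^+$ is an answer set. The program *entails* a formula if all solutions satisfy it. In particular,

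$$\Pi \text{ entails } l\vee\overline P \quad\text{iff}\quad \text{every solution containing } P \text{ contains } l.$$

A body $B$ is *cancelled* by $M$ if $\overline B\cap M\neq\emptyset$. A set $U\subseteq\sigma$ is *unfounded* on a consistent set $M$ if, for every rule $a\leftarrow B$ of $\Pi$ with $a\in U$, either $M$ cancels $B$ or $B^+$ meets $U$.

[^1]: Lierler (2010) leaves this implicit, and Lierler and Truszczyński (2011) state it. It cannot be omitted. The program consisting of $\bot\leftarrow{}$ has no answer set, yet its initial state is semi-terminal, so Proposition 1(b) would fail.

### 2.2 Graph $\mathrm{SML}_\Pi$

A *record* is a repetition-free list of literals over $\sigma$, some of them marked by $\Delta$ as *decision* literals. We also treat a record as a set of literals. A *state* is either *FailState* or a pair $M\|\Gamma$, where $M$ is a record and $\Gamma$ is a multiset of constraints over $\sigma$ entailed by $\Pi$. The states are the nodes of $\mathrm{SML}_\Pi$.

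There are five *propagation rules*. Each of them *proposes* a literal at $M\|\Gamma$ under the condition shown.

| Rule | Proposes | Condition |
|---|---|---|
| *Unit Propagate LP* | $a$ | $a\leftarrow B\in\Pi$, $a$ is an atom, and $B\subseteq M$ |
| *Backchain False* $\lambda$ | $\overline l$ | $a\leftarrow l,B\in\Pi\cup\Gamma$, $B\subseteq M$, and either $\neg a\in M$ or $a=\bot$ |
| *All Rules Cancelled* | $\neg a$ | $M$ cancels the body of every rule of $\Pi$ with head $a$ |
| *Backchain True* | $l$ | $a\leftarrow B\in\Pi$, $a\in M$, $l\in B$, and $M$ cancels the body of every other rule of $\Pi$ with head $a$ |
| *Unfounded* | $\neg a$ | $M$ is consistent and $a$ lies in a set unfounded on $M$ |

A proposed literal $l\notin M$ gives the edge $M\|\Gamma\Longrightarrow M\,l\|\Gamma$. The other edges are given by four more rules, provided that the target is a state.

| Rule | Edge | Condition |
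|---|---|---|
| *Decide* | $M\Vert\Gamma\Longrightarrow M\,l^\Delta\Vert\Gamma$ | $M$ is consistent and $l,\overline l\notin M$ |
| *Fail* | $M\Vert\Gamma\Longrightarrow$ *FailState* | $M$ is inconsistent and has no decision literal |
| *Backjump LP* | $P\,l^\Delta Q\Vert\Gamma\Longrightarrow P\,l'\Vert\Gamma$ | $P\,l^\Delta Q$ is inconsistent and $\Pi$ entails $l'\vee\overline P$ |
| *Learn LP* | $M\Vert\Gamma\Longrightarrow M\Vert\,{\leftarrow}B,\Gamma$ | $\Pi$ entails $\overline B$ |

All rules except *Learn LP* are *Basic*. A state is *semi-terminal* if no Basic edge leaves it, and *reachable* if some path leads to it from $\emptyset\|\emptyset$.

## 3 Correctness of $\mathrm{SML}_\Pi$

The next two statements are Propositions 8 and 11 of (Lierler 2010). Here and in Section 4, $\Pi$ is any program as defined in Section 2.1.

**Proposition 1.** *In the graph $\mathrm{SML}_\Pi$,*

*(a) no path has infinitely many Basic edges;*

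*(b) if $M\|\Gamma$ is reachable and semi-terminal, then $M^+$ is an answer set of $\Pi$;*

*(c) FailState is reachable exactly when $\Pi$ has no answer set.*

**Proposition 2.** *If $M\|\Gamma$ is reachable, and $M$ is inconsistent and has a decision literal, then Backjump LP applies to $M\|\Gamma$.*

As an illustration, take the program

$$a\leftarrow \mathit{not}\ b,\qquad b\leftarrow \mathit{not}\ a,\qquad c\leftarrow c,\qquad \bot\leftarrow a,\ \mathit{not}\ c.$$

The path below starts at $\emptyset\|\emptyset$, keeps $\Gamma$ empty, and finds the answer set $\{b\}$. The last column shows the numerals used in the proof of Proposition 1(a).

| Rule applied | Resulting record | Numeral |
|---|---|---|
| *Decide* | $a^\Delta$ | 100000 |
| *Backchain False* $\lambda$ | $a^\Delta\ c$ | 120000 |
| *Unfounded* | $a^\Delta\ c\ \neg c$ | 122000 |
| *Backjump LP* | $\neg a$ | 200000 |
| *Unit Propagate LP* | $\neg a\ b$ | 220000 |
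| *Unfounded* | $\neg a\ b\ \neg c$ | 222000 |

We turn to the proofs. The propagation conditions ignore the order and the marks in $M$, so they make sense for any set of literals. Apart from the consistency test in *Unfounded*, they ask only that certain literals be present in $M$. Hence, for every assignment $X$,

$$\text{a literal proposed at } P\|\Gamma \text{ with } P\subseteq X \text{ is also proposed at } X\|\Gamma. \tag{1}$$

**Lemma 1.** *Let $\Gamma$ consist of constraints entailed by $\Pi$. An assignment $X$ is a solution if and only if every literal proposed at $X\|\Gamma$ belongs to $X$.*

*Proof.* Let $U\subseteq\sigma$. By the definition of the reduct, $X^+\setminus U$ violates $\Pi^{X^+}$ exactly when some rule $a\leftarrow B$ of $\Pi$ has

$$B\subseteq X,\qquad B^+\cap U=\emptyset,\qquad a\notin X^+\setminus U.$$

Taking $U=\emptyset$, we see that $X^+$ satisfies the reduct iff $X$ satisfies $\Pi$. When $X$ satisfies $\Pi$, the first condition implies $a\in X^+$, so the third may be replaced by $a\in U$. The existence of such a rule then says precisely that $U$ is not unfounded on $X$. Therefore $X$ is a solution iff

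(i) $X$ satisfies $\Pi$, and

(ii) no set unfounded on $X$ meets $X^+$.

Suppose that $X$ is a solution, so that it also satisfies $\Gamma$. If *Unit Propagate LP* or *Backchain False* $\lambda$ proposed a literal outside $X$, then $X$ would violate the rule of $\Pi\cup\Gamma$ that was used. If one of the other three did so, its atom $a$ would lie in $X^+$ and in a set unfounded on $X$, contrary to (ii). For *All Rules Cancelled* and *Backchain True* this set is $\{a\}$; in the latter case $l\notin X$ means that $B$ is cancelled too.

Suppose that $X$ is not a solution. If $X$ violates a rule $a\leftarrow B$ of $\Pi$, then *Unit Propagate LP* proposes $a$ or, when $a=\bot$, *Backchain False* $\lambda$ proposes the complement of a member of $B$. If (ii) fails, *Unfounded* proposes $\neg a$ for some $a\in X^+$. In each case the proposed literal is outside $X$. $\square$

Call a state $M\|\Gamma$ *justified* if every literal $l$ of $M$, together with the list $P$ of the literals in front of it, meets the following requirement:

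- if $l$ is a decision literal, then $P$ is consistent and $l,\overline l\notin P$;
- otherwise, $\Pi$ entails $l\vee\overline P$.

**Lemma 2.** *An edge from a justified state leads to a justified state or to FailState. In particular, every reachable state $M\|\Gamma$ is justified.*

*Proof.* The new record is a prefix $P$ of the old one followed by at most one literal $l$, so only $l$ has to be checked. For *Decide* and *Backjump LP*, the requirement is part of the rule's own condition. For a propagation rule, let $X\supseteq P$ be a solution. By (1), $l$ is proposed at $X\|\Gamma$, and so $l\in X$ by Lemma 1. Finally, $\emptyset\|\emptyset$ is justified. $\square$

**Lemma 3.** *Let $K\,Q\|\Gamma$ be justified, where $K\,Q$ is inconsistent and $Q$ has no decision literal. Then no solution contains $K$.*

*Proof.* Such a solution would contain the literals of $Q$, one after another. It would then contain the inconsistent set $K\,Q$. $\square$

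*Proof of Proposition 2.* The state is justified by Lemma 2. Write $M=P\,l^\Delta Q$, where $l$ is the last decision literal. By Lemma 3 no solution contains $P\,l$, so $\Pi$ entails $\overline l\vee\overline P$. Also $\overline l\notin P$, so $P\,\overline l$ is a record. Thus *Backjump LP* leads to $P\,\overline l\|\Gamma$. $\square$

*Proof of Proposition 1.* (a) A record has at most $2|\sigma|$ literals. Write 1 for each decision literal and 2 for each other literal, pad on the right with zeros to length $2|\sigma|$, and read the result in base 3. *Learn LP* keeps this number. Every Basic rule other than *Fail* raises one digit and keeps all digits to its left, so it increases the number. Since no edge leaves *FailState*, a path has at most $3^{2|\sigma|}$ Basic edges.

(b) Neither *Fail* nor *Backjump LP* applies, so $M$ is consistent by Proposition 2. *Decide* does not apply, so $M$ is an assignment. No propagation rule applies, so every proposed literal is already in $M$. By Lemma 1, $M$ is a solution.

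(c) If *Fail* applies to a reachable state, then Lemmas 2 and 3, with $K$ empty, show that there is no solution. Conversely, suppose that there is none, and follow Basic edges from $\emptyset\|\emptyset$ for as long as possible. By (a) this process stops, and by (b) it can stop only at *FailState*. $\square$

## 4 Extended Graph

Lierler (2010) also proves versions of these results without a reachability hypothesis, for a graph $\mathrm{SML}^\uparrow_\Pi$ whose records carry reasons. They follow from Section 3.

A *reason* for a literal $l$ preceded by $P$ is a clause $l\vee C$ that is entailed by $\Pi$ and has $\overline C\subseteq P$. An *extended record* is a record in which each non-decision literal is annotated with a reason and no inconsistent prefix ends in a decision literal. *Extended states* are defined like states, with extended records in place of records. Erasing the reasons from an extended state $S$ gives a state $S^\downarrow$. The graph $\mathrm{SML}^\uparrow_\Pi$ has an edge $S\Longrightarrow T$ by a given rule exactly when $\mathrm{SML}_\Pi$ has the edge $S^\downarrow\Longrightarrow T^\downarrow$ by that rule.

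**Proposition 3** (Propositions $8^\uparrow$ and $11^\uparrow$ of Lierler 2010). *In the graph $\mathrm{SML}^\uparrow_\Pi$,*

*(a) no path has infinitely many Basic edges;*

*(b) if $M\|\Gamma$ is semi-terminal, then $M^+$ is an answer set of $\Pi$;*

*(c) some edge enters FailState exactly when $\Pi$ has no answer set;*

*(d) Backjump LP applies to every state whose record is inconsistent and has a decision literal.*

*Proof.* A literal $l$ preceded by $P$ has a reason iff $\Pi$ entails $l\vee\overline P$, and in that case this clause is itself a reason. In a repetition-free list, $P\,l$ is consistent iff $P$ is consistent and $l,\overline l\notin P$. So the states of the form $S^\downarrow$ are exactly the justified states and *FailState*. By Lemma 2, every edge leaving $S^\downarrow$ therefore lifts to an edge leaving $S$. Hence the same rules apply to $S$ and to $S^\downarrow$.

Paths project to paths, which gives (a). The proofs of Proposition 2, Proposition 1(b) and the first half of Proposition 1(c) use reachability only to know that a state is justified. They therefore give (d), (b) and the first half of (c). If $\Pi$ has no answer set, a path from $\emptyset\|\emptyset$ to *FailState* exists in $\mathrm{SML}_\Pi$, and it lifts edge by edge. $\square$

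## 5 Generate and Test with Learning

Let $F$ be a non-empty finite set of non-empty clauses, and let $G$ be a formula over the atoms of $F$. The graphs $\mathrm{GTL}_{F,G}$ and $\mathrm{GTL}^\uparrow_{F,G}$, which describe CMODELS, are defined like those above with the following changes. Here $\sigma$ is the set of atoms of $F$, the solutions are the models of $F\wedge G$, and $\Gamma$ consists of clauses entailed by $F\wedge G$. There are two propagation rules:

- *Unit Propagate* $\lambda$ proposes $l$ if $C\vee l\in F\cup\Gamma$ and $\overline C\subseteq M$.
- *Test* proposes $\overline l$ if $M$ is consistent, $G\models\overline M$ and $l\in M$.

**Proposition 4.** *For such $F$ and $G$, Propositions 1 and 2 hold for $\mathrm{GTL}_{F,G}$ and Proposition 3 holds for $\mathrm{GTL}^\uparrow_{F,G}$. In their statements, read "$M$ is a model of $F\wedge G$" for "$M^+$ is an answer set", and "$F\wedge G$ is unsatisfiable" for "$\Pi$ has no answer set".*

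*Proof.* The preceding proofs depend on the particular propagation rules and solutions only through (1) and Lemma 1. Property (1) is immediate for both rules. At an assignment $X$, *Unit Propagate* $\lambda$ proposes a literal outside $X$ iff $X$ violates a non-empty clause of $F\cup\Gamma$. Since $X$ is complete and non-empty, *Test* does so iff $X$ violates $G$. Models of $F\wedge G$ satisfy $\Gamma$, so Lemma 1 holds. $\square$

This gives Propositions 9, 10, $9^\uparrow$ and $10^\uparrow$ of (Lierler 2010) for these $F$ and $G$. The case $G=\top$ gives her Proposition 7, on DPLL with learning.

## 6 Related Work

**Sources of the ideas.** The graphs and the propositions are due to Lierler (2010), who builds on Nieuwenhuis et al. (2006). Justified states are her extended states with the reasons erased, and Lemma 3 is close to her Lemma 9.

She remarks that backtracking is a special case of backjumping, which is the step taken in our proof of Proposition 2. For SAT, Nieuwenhuis et al. (2006, Lemma 2.8) prove that a backjump is available. The formalization accompanying (Blanchette et al. 2016) proves that backtracking is a backjump.

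The characterization (i), (ii), which we reprove in Lemma 1, is due to Saccà and Zaniolo (1990). The view of answer sets as total fixpoints of a monotone operator goes back to Van Gelder et al. (1991). Our numeral encodes the lexicographic order on records used by Marić and Janičić (2011). Blanchette et al. (2016) also turn a lexicographic measure into a number.

Lierler and Truszczyński (2011) state an analogue of Proposition 1 for satisfiability modulo answer set programming. Lierler and Truszczyński (2013) and Brochenin et al. (2016) separate propagation from search in general frameworks, for systems with chronological backtracking.

**Comparison of proofs.** The proof of Proposition 8 in (Lierler 2010) goes through the extended graph, Lemmas 8–12 and Proposition $11^\uparrow$ of that paper. It cites Saccà and Zaniolo (1990) and the loop formula theorem of Lee (2005). In our proof there are no reasons to construct, no resolvents, no second termination argument for resolution, and no cited theorems.

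A shorter route than the original can be pieced together from the literature. One adapts the invariant for solvers without learning (Lierler 2010, Lemmas 1, 2, 4 and 5) and then treats backtracking as a backjump. That invariant says that the literals of a record follow from the earlier *decisions*. Variants of it are used by Nieuwenhuis et al. (2006), by Blanchette et al. (2016) and, for DPLL with backtracking, by Dijkstra and Ahrens (2026).

Our proof is simpler than this route in two respects. First, preserving that invariant requires recovering the record from its decisions, rule by rule, with a further case for undoing decisions. In Lemma 2, *Decide* and *Backjump LP* need no argument, and the five propagation rules form one case. Second, that route proves soundness on partial records and completeness on total ones separately. By (1), both reduce to the single equivalence in Lemma 1.

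The resolution argument in (Lierler 2010) also yields algorithms for computing *Decision* and *FirstUIP* clauses. We do not reprove their correctness, which Proposition 1 does not need. The backjump that we exhibit is the chronological one, but Proposition 1 covers paths with arbitrary backjumps.

## 7 Conclusions

For finite non-disjunctive programs without empty constraints, the correctness of $\mathrm{SML}_\Pi$ follows from two properties of propagation: it is monotone, and its closed assignments are the solutions. The rest of the argument concerns only lists of literals. To justify a further monotone propagation rule, it is thus enough to check that at a solution it proposes only literals of that solution.
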